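# Optimal transfer of tail information in varying coefficient models with randomly censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censored regression usually discards the lifetimes beyond a fixed truncation point. We study varying coefficient models for the untruncated mean. We assume independent censoring with an arbitrary unknown distribution, known smoothness bounds, and a known bound on the mean residual life. Giving each subject its own data-driven truncation point yields confidence intervals that are valid for every sample size and design. When the lifetime hazard is bounded above and below, we determine the local minimax error up to constants at every interior point of the model. If the hazard is also Hölder continuous in the covariates, one interval attains this error up to a power of $\log n$ without knowing the tails. For designs with a density bounded above and below, and regular tails whose index varies continuously with the covariates, we find the optimal exponent. It is the smaller of a smoothing exponent and an exponent that measures how well the lightly censored subjects link the coefficient functions. The oracle property can therefore fail for every estimator. For bounded lifetimes, under similar continuity conditions, there is a critical study length. Below it the target is not identified, and above it the univariate rate is attained.

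**Keywords**

Kaplan–Meier estimator, synthetic data, truncation point, insufficient follow-up, mean residual life, local minimax rate, oracle property

**AMS 2000 subject classifications:** 62G08; 62N01; 62G15; 62C20

## 1 Introduction and model

Let $Y>0$ be a lifetime and $\mathbf U=(\mathbf X,\mathbf Z)$ a covariate vector of dimension $D$. We consider the model

$$E(Y\mid \mathbf U=\mathbf u)=m_\alpha(\mathbf u)=\sum_{j=1}^d z_j^\top\alpha_j(x_j),\tag{1}$$

where $x_j\in[0,1]$ and the entries of the vectors $z_j$ lie in $[-1,1]$. Scalar $z_j$ give the varying coefficient model with different smoothing variables. The additive model, the model with one common smoothing variable, and interactions of the kind in Lee et al. [2012b] are also covered. We observe $n$ independent copies of $(T,\delta,\mathbf U)$, where $T=Y\wedge C$ and $\delta=I(Y\le C)$. The target is

$$\theta(\alpha)=\sum_k c_k^\top\alpha_{j_k}(\xi_k),\tag{2}$$

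a finite sum over distinct pairs $(j_k,\xi_k)$ with $c_k\neq0$. It may be the value of a coefficient function, a contrast, or the life expectancy of a given subject.

Yang et al. [2014] applied smooth backfitting (Mammen et al. [1999], Lee et al. [2012a]) to synthetic responses and obtained the rate $n^{-2/5}$. They model $E(\phi(Y)\mid\mathbf U)$, where $\phi$ vanishes beyond a fixed point $\tau_0$. They view this truncation as forced by the lack of information in the tail, and leave the choice of $\tau_0$ open. However, a model for life expectancy does not in general survive truncation. The lack of information is also uneven, since a study may observe the whole lifetime distribution of frail subjects and little of that of robust ones. In (1), a frail and a robust subject with the same $x_j$ share the value $\alpha_j(x_j)$. We ask how much tail information can be transferred in this way.

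Theorems 1 and 2 bound the local minimax error from above and below by one functional $\Phi_n$ of the design and the tails. The bounds hold for every design and censoring distribution. They differ by a regularity factor that is bounded for exponential and Pareto type tails. Theorem 3 adapts to unknown tails that vary regularly with the covariates. Under design and continuity conditions, Theorems 4 and 5 give the exponent and the critical study length. In the additive examples of Section 5, the difficulty of estimating a subject's life expectancy depends on the largest single covariate effect, and not on the sum of the effects.

The closest idea is that of Van Keilegom and Akritas [1999], who transfer tail information through the common error distribution of a location-scale model. Here the conditional distributions are tied together only through their means. Gill [1983] and Stute [1995] treat untruncated Kaplan–Meier functionals under integrability conditions, which we do not impose. Doubly robust transformations (Rubin and van der Laan [2007], Sandqvist [2024]) address errors in nuisance estimates and cannot recover an unobserved tail. Tenkorang et al. [2026] handle poor follow-up by reweighting a restricted mean. Slow rates caused by thinly populated identifying regions appear in Andrews and Schafgans [1998] and Khan and Tamer [2010].

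Several of our tools are borrowed. The duality between linear estimators and two-point bounds goes back to Donoho and Liu [1991] and Donoho [1994]; see also Juditsky and Nemirovski [2009] and Armstrong and Kolesár [2018]. That theory concerns convex models, and ours is not convex when the censoring distribution is unknown. Capping weights is standard in importance sampling (Ionides [2008]), and product bounds for bounded means are used by Waudby-Smith and Ramdas [2024].

Section 2 defines the transformation, and Section 3 gives the intervals and the lower bound. Rates are computed in Section 4 and illustrated in Section 5. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Transformation of data

Let $\mathcal U$ be the set of covariate values. Put $S(t|\mathbf u)=P(Y>t\mid\mathbf U=\mathbf u)$ and $g(t)=P(C>t)$. Let $e(t|\mathbf u)=E(Y-t\mid Y>t,\mathbf U=\mathbf u)$, with $e=0$ where $S=0$. We assume throughout:

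(A1) $C\in[0,\infty]$ is independent of $(\mathbf U,Y)$. The function $g$ is unknown and arbitrary.

(A2) $\alpha\in\mathcal H$, the set of tuples whose entries have Hölder norm of order $s$ at most $L$. Here $s\ge1$ and $L$ are known.

(A3) $e(t|\mathbf u)\le b(t)$ for all $t\geq 0$ and $\mathbf u$, where $b$ is known, positive, nondecreasing and Lipschitz.

A constant $b$ covers bounded lifetimes and hazards bounded away from zero. A linear $b$ also covers log-normal tails and Pareto tails with finite mean. Some restriction on the tail is needed for inference on a mean even without censoring (Bahadur and Savage [1956]).

In this section and the next, probabilities are conditional on $\mathbf U_1,\dots,\mathbf U_n$. We write $m_i=m_\alpha(\mathbf U_i)$ and $e_i(t)=e(t|\mathbf U_i)$. Note that $m_i\le b(0)$.

The set $\mathcal R(t)=\{i:Y_i>t,\ C_i\ge t\}$ is observed. Let $N(t)$ be its size and let $N^+(t)=\#\{i:T_i>t\}$. The Kaplan–Meier estimator of $g$ and the transformation of Leurgans [1987] are

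$$\hat g(t)=\prod_{y\le t}\frac{N^+(y)}{N(y)},\qquad K(t)=\int_0^t\frac{dy}{\hat g(y)},$$

where a factor $0/0$ is read as one and $\hat g(0-)=1$.

Give subject $i$ a number $v_i\in[0,1/b(0)]$ that depends only on the design. Subjects with $v_i=0$ enter $\hat g$ but are omitted from the sums below. For the others, define

$$\tau_i=\inf\Big\{t\ge0:\ v_i\Big(K(t)+\frac{b(t)}{\hat g(t)}\Big)\ge1\Big\},\tag{3}$$

$$Y_i^-=K(T_i\wedge\tau_i),\qquad \Gamma_i=I\{i\in\mathcal R(\tau_i)\}\frac{b(\tau_i)}{\hat g(\tau_i-)},\qquad Y_i^+=Y_i^-+\Gamma_i .$$

Then $v_iY_i^+\le1$. The two observed responses $Y_i^-$ and $Y_i^+$ bracket the unobserved response

$$Y_i^*=Y_i^-+I\{i\in\mathcal R(\tau_i)\}\frac{e_i(\tau_i)}{\hat g(\tau_i-)}.$$

These variables are dependent through $\hat g$, which need not be accurate at $\tau_i$. The first lemma shows that the dependence does no harm.

**Lemma 1.** *For every set $J$ of subjects and $\sigma\in\{-1,1\}$,*

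$$E\prod_{i\in J}\Big\{1+\frac\sigma2v_i(Y_i^*-m_i)\Big\}\le1 .$$

The cost of using a subject is measured by the *tail profile*

$$\psi(v|\mathbf u)=v\,E\{b(Y)a_v(Y)\mid\mathbf U=\mathbf u\},\qquad a_v(t)=\min\Big\{1,\frac{v\,b(t)}{g(t-)}\Big\}.\tag{4}$$

Lifetimes that are likely to be observed contribute a variance term of order $v^2$. The others contribute a bias term of order $v$. The function $\psi$ is continuous in $v$, the ratio $\psi(v|\mathbf u)/v$ is nondecreasing and uniformly bounded, and

$$\psi(2v|\mathbf u)\le4\psi(v|\mathbf u),\qquad \psi(v|\mathbf u)\ge\min\{vb(0),v^2b(0)^2\}.\tag{5}$$

**Lemma 2.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that with probability at least $1-\varepsilon$,*

$$\sum_i\{v_i\Gamma_i+v_i^2(Y_i^+)^2\}\le C_\varepsilon\Big\{1+\sum_i\psi(v_i|\mathbf U_i)\Big\}.$$

## 3 Estimation method

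### 3.1 Estimation when the tail profile is known

For weights $w\in\mathbb R^n$, let

$$B(w)=\sup_{\alpha\in\mathcal H}\Big|\theta(\alpha)-\sum_iw_im_\alpha(\mathbf U_i)\Big|.$$

A pair $(w,r)$ with $r>0$, chosen from the design, is *admissible* if $v_i=|w_i|/r\le1/b(0)$ for all $i$. We use these $v_i$ in (3). Thus a subject is truncated when its possible contribution to the estimate reaches the intended precision $r$. For $\ell\ge1$, let $\mathcal I(w,r,\ell)$ be the interval

$$\sum_iw_iY_i^-\ \pm\ \Big[B(w)+r\Big(4\ell+\sum_i\{v_i\Gamma_i+v_i^2(Y_i^+)^2+v_i^2b(0)^2\}\Big)\Big].$$

**Theorem 1.** *Assume (A1)–(A3). For every $n$, every design and every admissible pair, $\mathcal I(w,r,\ell)$ contains $\theta$ with probability at least $1-4e^{-\ell}$. With probability at least $1-\varepsilon$, its length is at most*

$$C_\varepsilon\Big[B(w)+r\Big\{\ell+\sum_i\psi(v_i|\mathbf U_i)\Big\}\Big].$$

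For any function $\chi(v|\mathbf u)\in[0,\infty]$ with $\chi(0|\mathbf u)=0$, define

$$\Phi_n(\chi)=\inf\Big\{r:\ (w,r)\text{ is admissible},\ B(w)\le r,\ \sum_i\chi(v_i|\mathbf U_i)\le1\text{ for some }w\Big\}.\tag{6}$$

This number is positive and finite. We write $\Phi_n=\Phi_n(\psi)$. If $\chi\ge\psi$, admissibility follows from the last constraint and (5).

Call a law $P$ *interior* if $2\alpha\in\mathcal H$, $e\le b/2$, and the conditional distributions of $Y$ are continuous. Let $\mathcal N(P)$ consist of the laws in the model that have the same design and the same $g$ as $P$, and whose conditional lifetime distributions have density in $[1/2,2]$ with respect to those of $P$. Their profiles are at most $2\psi$. By Theorem 1, a single estimator therefore has error $O_p(\Phi_n)$ uniformly on $\mathcal N(P)$.

For the converse, put $\tilde e(t|\mathbf u)=\int_t^\infty\{S(y|\mathbf u)/S(t|\mathbf u)\}^2dy$ and

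$$A_n=\sup\left\{\frac{E\{a_v(Y)b(Y)\mid\mathbf U=\mathbf u\}}{E\{a_v(Y)\tilde e(Y|\mathbf u)\mid\mathbf U=\mathbf u\}}:\ \mathbf u\in\mathcal U,\ \psi(v|\mathbf u)\ge\frac1n\right\}\ge1.$$

**Theorem 2.** *Let $P$ be interior, with $A_n<\infty$. For every design and every $g$ there is $Q\in\mathcal N(P)$, specified at the design points, such that*

$$\theta(Q)-\theta(P)\ge\frac{\Phi_n}{16A_n}$$

*and the two laws of the observed sample are within total variation distance $1/4$.*

*Hence every estimator errs by at least $\Phi_n/(32A_n)$ with probability at least $3/8$ under $P$ or $Q$. Every interval with conditional coverage $1-\gamma$ on $\mathcal N(P)$ has length at least $\Phi_n/(16A_n)$ with $P$-probability at least $3/4-2\gamma$.*

**Remark 1.** Let $\lambda(t|\mathbf u)$ be the hazard of $Y$. If $b\equiv b_0$ and $\lambda\le L'$, then $\tilde e\ge1/(2L')$ and $A_n\le2b_0L'$. Likewise, $A_n$ is bounded if $b$ is linear and $\lambda\le L'/(1+t)$. In these cases $\Phi_n$ is the local minimax error up to constants, and knowing $g$ cannot improve its order. If $b$ is constant and $\lambda$ grows at most polynomially in $t$, uniformly in $\mathbf u$, then $A_n$ is at most a power of $\log n$. Indeed, lifetimes beyond a large multiple of $\log n$ are then negligible in the numerator.

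**Remark 2.** Theorems 1 and 2 use only the linearity of $m_\alpha$ and $\theta$, and the fact that $\mathcal H$ is compact, convex and symmetric. They also apply to linear regression with bounded coefficients and to the mean of one censored sample.

### 3.2 Estimation when the tail profile is unknown

We use two families of candidate profiles $\chi$, with masses $\pi_\chi$ that sum to one.

(i) For every finite union $\Omega$ of dyadic cubes, take $\chi(v|\mathbf u)=v^2$ on $\Omega$ and $\chi(v|\mathbf u)=\infty$ off $\Omega$, for $v>0$. These candidates receive positive masses that do not depend on $n$ and sum to $1/2$.

(ii) Let $k_n=\lceil2\log_2n\rceil$. Partition the range $(0,1]$ of $vb(0)$ at the points $2^{-1},\dots,2^{-k_n}$. For each $l\ge1$, take all functions with values in $\{1/(2n),2/(2n),\dots,1,\infty\}$ that are constant on each product of such an interval with a dyadic cube of side $2^{-l}$. They share the mass $2^{-l-1}$ equally.

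For each candidate, choose a pair $(w_\chi,r_\chi)$ that is feasible in (6) and has $r_\chi\le2\Phi_n(\chi)$. Restricting (6) to rational pairs makes this choice measurable and affects only constants. For $\gamma\in[1/n,1)$, set

$$\hat{\mathcal I}=\bigcap_\chi\mathcal I\big(w_\chi,r_\chi,\log\{4/(\gamma\pi_\chi)\}\big).$$

Apart from the data and the target, this interval depends only on $s,L,b$ and $\gamma$. Its midpoint with $\gamma=1/n$ serves as a point estimator. Let $\psi_l(v|\mathbf u)$ be the supremum of $\psi(v|\cdot)$ over the points of $\mathcal U$ in the dyadic cube of side $2^{-l}$ that contains $\mathbf u$.

**Theorem 3.** *Assume (A1)–(A3), and let the design and $g$ be arbitrary.*

*(a) The interval $\hat{\mathcal I}$ contains $\theta$ with probability at least $1-\gamma$. For $n\geq n_0(b)$, with probability at least $1-\varepsilon$,*

$$|\hat{\mathcal I}|\le C_{\varepsilon,D}(\log n)^2\inf_{l\ge1}2^{Dl}\Phi_n(\psi_l).$$

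*(b) Suppose that $b\equiv b_0$, $2\alpha\in\mathcal H$, $2/b_0\le\lambda\le L'$ and $|\lambda(t|\mathbf u)-\lambda(t|\mathbf u')|\le L'\|\mathbf u-\mathbf u'\|^\beta$, for some unknown $L'$ and $\beta\in(0,1]$. Then*

$$|\hat{\mathcal I}|=O_p\big\{(\log n)^{2+D/\beta}\Phi_n\big\}$$

*uniformly in the design and in $g$, and the lower bound of Theorem 2 is of order $\Phi_n$.*

## 4 Rates of convergence

The covariates are now random, and probabilities are unconditional.

**Assumption B.** $\mathcal U=[0,1]^d\times\operatorname{supp}\mu$ for a probability measure $\mu$. The vector $\mathbf U$ has a density $f$ with respect to $d\mathbf x\,\mu(d\mathbf z)$ that is bounded away from zero and infinity on $\mathcal U$.

The measure $\mu$ may be discrete, continuous or degenerate. Neither $\mu$ nor $f$ is known.

Two properties of a finite set $\mathcal S\subset\mathcal U$ govern the rates.

- $\mathcal S$ *covers* $\theta$ if, for each $k$ in (2), the vector $c_k$ lies in the span of $\{z_{j_k}:\mathbf u\in\mathcal S,\ x_{j_k}=\xi_k\}$.
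- $\mathcal S$ *determines* $\theta$ if there are numbers $a_{\mathbf u}$ such that $\theta(\alpha)=\sum_{\mathbf u\in\mathcal S}a_{\mathbf u}m_\alpha(\mathbf u)$ for all tuples of functions $\alpha$.

Comparing coefficients shows that a determining set also covers. The second property generalizes connectedness in block designs and the axis-parallel paths of Diliberto and Straus [1951]. We assume that some finite subset of $\mathcal U$ determines $\theta$.

### 4.1 Tails that depend on the covariates

**Assumption C.** There is a continuous function $p:\mathcal U\to[1,2]$ such that $\log\psi(v|\mathbf u)/\log v\to p(\mathbf u)$ uniformly as $v\downarrow0$.

For example, if $Y$ is exponential with rate $\lambda(\mathbf u)$ and $C$ is exponential with rate $c$, then (4) gives $p=\min\{2,1+\lambda/c\}$. Define

$$p_{\rm loc}=\sup_{\mathcal S\text{ covers }\theta}\ \min_{\mathcal S}p,\qquad p_{\rm link}=\sup_{\mathcal S\text{ determines }\theta}\ \min_{\mathcal S}p,$$

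$$\rho=\min\left\{\frac{s(p_{\rm loc}-1)}{(s+1)p_{\rm loc}-1},\ 1-\frac1{p_{\rm link}}\right\}.\tag{7}$$

**Theorem 4.** *Let $P$ satisfy (A1)–(A3) and Assumptions B and C, and let $\varepsilon>0$.*

*(a) $|\hat{\mathcal I}|=O_p(n^{-\rho+\varepsilon})$ uniformly on $\mathcal N(P)$.*

*(b) Suppose also that $P$ is interior and $A_n=n^{o(1)}$. Then there are $Q_n\in\mathcal N(P)$ with $|\theta(Q_n)-\theta(P)|\ge n^{-\rho-\varepsilon}$ for large $n$, such that the total variation distance between the two laws of the sample tends to zero.*

The first term of (7) is the cost of smoothing. It depends on the most favourable subjects at the required values of the smoothing variables, and it equals $s/(2s+1)$ when $p_{\rm loc}=2$. The second term is the cost of separating the coefficient functions from one another. It does not improve with smoothness, and the subjects that set it may be far from every target point.

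### 4.2 Limited follow-up

Suppose now that $C$ has a finite upper endpoint $\tau_C$. Let $\omega(\mathbf u)$ be the upper endpoint of $Y$ given $\mathbf U=\mathbf u$, and define

$$\tau^*=\inf_{\mathcal S\text{ determines }\theta}\ \max_{\mathcal S}\omega .$$

**Theorem 5.** *Assume (A1)–(A3) with constant $b$, and Assumption B. Let $\omega$ be finite and continuous.*

*(a) If $\tau_C>\tau^*$ and $\gamma$ is fixed, then $|\hat{\mathcal I}|=O_p(n^{-s/(2s+1)})$.*

*(b) Suppose that $\tau_C<\tau^*$, that $P$ is interior, and that $\int_{\tau_C}^\infty S(t|\mathbf u)dt$ is continuous in $\mathbf u$. Then another law in the model gives the same distribution of $(T,\delta,\mathbf U)$ and a different value of $\theta$.*

Part (a) loses no logarithmic factor, although the subjects with sufficient follow-up are not known in advance.

## 5 Examples

We take $s=2$ and assume Assumption B and an interior law.

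**An additive model.** Let $\theta=m_\alpha(\mathbf x)$ with all $z_j=1$. Let $\mathbf x^*$ minimize $m_\alpha$, and let $\mathbf x^{(j)}$ be $\mathbf x^*$ with its $j$th coordinate replaced by $x_j$. Then

$$m_\alpha(\mathbf x)=\sum_jm_\alpha(\mathbf x^{(j)})-(d-1)m_\alpha(\mathbf x^*).$$

The largest mean on this determining set is

$$M=\min m_\alpha+\max_j\{\alpha_j(x_j)-\min\alpha_j\},$$

and every covering set contains a point with mean at least $M$. For exponential lifetimes and exponential censoring of rate $c$, Theorem 4 gives

$$\rho=\frac{2}{\max\{5,\ 3+2cM\}}.$$

If instead $Y=m_\alpha(\mathbf X)+\epsilon$, where $\epsilon$ has conditional upper endpoint $\bar\epsilon$, then $\tau^*=M+\bar\epsilon$. Suppose that the smallest mean is 1, that ten effects each range over $[0,1]$, and that $\bar\epsilon=1/2$. Any study longer than 2.5 then yields intervals of length $O_p(n^{-2/5})$ for life expectancies as large as 11.

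**Two treatment groups.** Let $m_\alpha=\alpha_1(x_1)+z\alpha_2(x_2)$ with $z\in\{0,1\}$. Suppose that $p=2$ when $z=1$ and $p=p_0\in(1,2)$ when $z=0$. This happens, with bounded $A_n$, for centred exponential errors with suitable group-specific rates and exponential censoring.

Let $\theta$ be a value of $\alpha_1$ or of $\alpha_2$. Treated subjects cover $\theta$. They do not determine it, because the tuple $(-1,1)$ has zero mean function in that group. Hence

$$\rho=\min\{2/5,\ 1-1/p_0\}.$$

If the other coefficient function were known, Theorem 1 with kernel weights on the treated subjects would give the exponent $2/5$. So for $p_0<5/3$ no estimator has the oracle rate locally uniformly, in contrast with the uncensored theory of Horowitz et al. [2006].

If the two functions had the same smoothing variable, treated subjects would no longer cover $\theta$. The exponent would fall to $2(p_0-1)/(3p_0-1)$, which is strictly smaller for every $p_0\in(1,2)$.

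## 6 Discussion

Under the conditions of Theorem 3(b), rule (3) and the weights from (6) settle the choice of truncation up to a power of $\log n$. The truncation point depends on the subject's weight, and the weights move the estimation towards subjects whose tails can be seen.

The results have limitations. Assumption (A1) is stronger than the censoring conditions of Yang et al. [2014]. The transfer relies on (1) holding for poorly followed subjects, where it is hard to check. We do not adapt to $s$, $L$ or $b$. The constants are conservative, and we do not claim that the logarithmic factor in Theorem 3 is necessary. Finally, $\hat{\mathcal I}$ uses too many candidates to be computed as it stands. Any subfamily, such as the profiles of a working parametric model, retains the finite-sample coverage.

## Appendix

**Proof of Lemma 1.** Condition on the unordered values of $C_1,\dots,C_n$, observed or not. Let $t_1<\dots<t_k$ be the distinct finite values, and put $t_0=0$ and $t_{k+1}=\infty$. The assignment of these values to subjects is uniformly random and independent of the lifetimes.

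Reveal the lifetimes and the assignment in time order. Give subject $i$ a running value that starts at $m_i$, equals $K(t)+e_i(t)/\hat g(t)$ while $t<T_i\wedge\tau_i$, and is fixed at $Y_i^*$ afterwards. By (3) it stays in $[0,1/v_i]$. The factors in the lemma, with running values in place of $Y_i^*$, are therefore positive. We show that neither of the following alternating steps increases the expectation of their product.

*Lifetime step.* Reveal the lifetimes in $(t_l,t_{l+1}]$. On $[t_l,t_{l+1})$ the function $\hat g$ has a known constant value, so $y_i=\tau_i\wedge t_{l+1}$ is known at the start of the step. A value that is still running changes by a known multiple of

$$(Y_i\wedge y_i-t_l)+I(Y_i>y_i)e_i(y_i)-e_i(t_l).$$

Given the past, these changes are independent and centred. The conditional expectation of the product is unchanged.

*Censoring step.* At $t=t_l$, first reveal $N^+(t)$. This determines $\hat g(t)$ and which subjects have $\tau_i=t$. Their values are now fixed. Next reveal who is censored. The indicators $I_i=I(C_i>t)$, $i\in\mathcal R(t)$, describe a simple random sample of size $N^+(t)$.

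If $i\in\mathcal R(t)$ and $\tau_i>t$, then $N^+(t)>0$, and the term $e_i(t)/\hat g(t-)$ is multiplied by $I_iN(t)/N^+(t)$. This multiplier has mean one. The factors are all nondecreasing in their indicators if $\sigma=1$, and all nonincreasing if $\sigma=-1$. Indicators of a simple random sample are negatively associated. Hence the expected product of such nonnegative functions is at most the product of their expectations (Joag-Dev and Proschan [1983]).

There are finitely many steps, and the initial product is one. □

**Proof of Lemma 2.** Write $\psi_i=\psi(v_i|\mathbf U_i)$ and $\Psi=\sum_i\psi_i$. Fix $M\ge1$.

*Step 1.* We first prove a ratio bound of the type in Zhou [1991]. Let

$$\tilde g(t)=\prod_{y\le t}\frac{N^+(y)+1}{N(y)+1}.$$

Condition on all lifetimes. Between successive lifetimes the product telescopes. If $g$ is multiplied by $q$ over such a period, a risk set of size $N$ is reduced to $N'\sim{\rm Bin}(N,q)$. The ratio $g/\tilde g$ is then multiplied by $q(N+1)/(N'+1)$, which has mean at most one. So $g/\tilde g$ is a nonnegative supermartingale started at one, and the event $\mathcal E=\{\sup_tg(t)/\tilde g(t)\le M\}$ has probability at least $1-1/M$.

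If $N^+(t)\geq1$, then

$$\frac{\tilde g(t)}{\hat g(t)}=\prod_{y\le t}\frac{1+1/N^+(y)}{1+1/N(y)}\le2,$$

because $N(y')\le N^+(y)$ for $y'>y$. Similarly, $\tilde g(t-)\le2\hat g(t-)$ if $N(t)\ge1$. In particular,

$$g(t)\le2M\hat g(t)\quad\text{on }\mathcal E\text{ whenever }N^+(t)\ge1.\tag{8}$$

*Step 2.* Fix a subject and drop its index. Write $a_v(t)=\nu([0,t))$ for a measure $\nu$. By (A3),

$$\int Sa_v\,dt=\int\!\!\int_y^\infty S(t)\,dt\,\nu(dy)\le\int bS\,d\nu\le E\{b(Y)a_v(Y)\}=\psi/v.$$

Let $t^*=\inf\{t:vb(t)\ge g(t)\}$. Split $\int_0^Tdt/g(t)$ into the parts $H_1$ before $t^*$ and $H_2$ after $t^*$. Then

$$EH_1^2\le2\int_0^{t^*}\frac{bS}{g}\,dt,\qquad EH_2\le\int_{t^*}^\infty S\,dt.$$

It follows that

$$E\min\{1,v^2(H_1+H_2)^2\}\le2v^2EH_1^2+2vEH_2\le4v\int Sa_v\,dt\le4\psi .$$

By (8), $vY^-\le\min\{1,2Mv(H_1+H_2)\}$ on $\mathcal E$. Therefore

$$E\Big\{I_{\mathcal E}\sum_iv_i^2(Y_i^-)^2\Big\}\le16M^2\Psi.\tag{9}$$

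*Step 3.* Put $\sigma_i=\inf\{t:4Mv_ib(t)\ge g(t)\}$. Each subject with $\Gamma_i>0$ falls into at least one of three cases.

In the first case, $v_iK(\tau_i)\ge1/2$. Then $v_i\Gamma_i\le1/2\le2v_i^2(Y_i^-)^2$, and (9) applies.

In the second case, $\tau_i\ge\sigma_i$. Consider

$$\zeta_i=\frac{I(C_i\ge\tau_i\wedge Y_i)}{\hat g((\tau_i\wedge Y_i)-)},$$

read as zero when the indicator vanishes. Given all lifetimes, it is a product of the mean-one multipliers from the censoring steps above, so its conditional mean is one. Also, $Y_i>\sigma_i$ implies $a_{v_i}(Y_i)\ge1/(4M)$. Hence

$$E\{v_i\Gamma_iI(\tau_i\ge\sigma_i)\}\le v_iE\{\zeta_ib(Y_i)I(Y_i>\sigma_i)\}\le4M\psi_i.$$

In the remaining case, (3) and $\tau_i<\sigma_i$ give $g(\tau_i)>4Mv_ib(\tau_i)\ge2M\hat g(\tau_i)$. On $\mathcal E$, (8) forces $N^+(\tau_i)=0$, so $\tau_i=t:=\max_jT_j$. Since $\tilde g(t-)=\{N(t)+1\}\tilde g(t)$,

$$v_i\Gamma_i\le\frac{g(t)}{4M}\cdot\frac2{\tilde g(t-)}\le\frac1{2\{N(t)+1\}}.$$

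At most $N(t)$ subjects are in this case, so together they contribute at most $1/2$.

Finally, $v_i^2(Y_i^+)^2\le2v_i^2(Y_i^-)^2+2v_i\Gamma_i$. The sum in the lemma, multiplied by $I_{\mathcal E}$, thus has mean at most $CM^2(1+\Psi)$. Take $M=2/\varepsilon$ and apply Markov's inequality. □

**Proof of Theorem 1.** We have $v_i|Y_i^*-m_i|\le1$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. By Lemma 1 and Markov's inequality, with probability at least $1-e^{-\ell}$,

$$\sigma\sum_{i\in J}v_i(Y_i^*-m_i)\le2\ell+\frac12\sum_{i\in J}v_i^2(Y_i^*-m_i)^2.$$

Apply this with both signs to $J=\{i:w_i>0\}$ and to $J=\{i:w_i<0\}$. Coverage follows from

$$(Y_i^*-m_i)^2\le(Y_i^+)^2+b(0)^2,\qquad 0\le Y_i^*-Y_i^-\le\Gamma_i,\qquad \Big|\theta-\sum_i w_im_i\Big|\le B(w).$$

The length bound follows from Lemma 2 and (5). □

The lower bounds use the following perturbation.

**Lemma A.1.** *Let $P$ be interior. Suppose that $\psi=\psi(v|\mathbf u)\ge1/n$ and $|y|\le\psi/(4vA_n)$. There is a lifetime distribution with mean $m_\alpha(\mathbf u)+y$ that satisfies (A3) and has density in $[3/4,5/4]$ with respect to the original one. The $\chi^2$ divergence of the resulting law of $(T,\delta)$ from the original law is at most $3A_n^2y^2v^2/\psi$.*

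*Proof.* Put $F=1-S$, $a=a_v$ and $\bar a(t)=S(t)\int_0^taS^{-2}dF$, with $\bar a=0$ where $S=0$. Since $F$ is continuous and $a$ is nondecreasing, $0\le\bar a\le a$.

For $|\epsilon|\le1/4$, the function $S(1+\epsilon\bar a)$ is a survival function. Its density with respect to $F$ is $1+\epsilon(2\bar a-a)$, and $|2\bar a-a|\le a\le1$. Its mean residual life is at most $5e/3\le b$. By Fubini's theorem, its mean exceeds the original mean by

$$\epsilon\int S\bar a\,dt=\epsilon E\{a(Y)\tilde e(Y)\}.$$

The last expectation is at least $\psi/(vA_n)$. The shift $y$ is therefore obtained with $|\epsilon|\le|y|vA_n/\psi\le1/4$.

Let $G=1-g$. Uncensored and censored observations together give

$$\chi^2\le\epsilon^2E\{a(Y)^2g(Y-)\}+\epsilon^2E\int_{[0,Y)}a(t)^2\,dG(t).$$

The first expectation is at most $\psi$. With $q=vb(Y)$, the inner integral is at most

$$\int_{g(Y-)}^1\min\{1,q^2/x^2\}\,dx\le2q\,a(Y).$$

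Hence $\chi^2\le3\epsilon^2\psi$. □

**Proof of Theorem 2.** Write $\psi_i(v)=\psi(v|\mathbf U_i)$ and $\psi_i^*(y)=\sup_{v\ge0}\{v|y|-\psi_i(v)\}$. The set $\mathcal K=\{y\in\mathbb R^n:\sum_i\psi_i^*(y_i)\le1\}$ is closed and convex, and contains zero.

For $w\ne0$, let $r(w)$ solve $\sum_i\psi_i(|w_i|/r)=1$, and put $r(0)=0$. With $v_i=|w_i|/r(w)$, take $y_i={\rm sign}(w_i)\psi_i(v_i)/v_i$, and $y_i=0$ if $w_i=0$. Since $\psi_i(v)/v$ is nondecreasing, $\psi_i^*(y_i)\le\psi_i(v_i)$. Thus $y\in\mathcal K$ and $w^\top y=r(w)$, which gives

$$\sup_{y\in\mathcal K}w^\top y\ge r(w).\tag{10}$$

We claim that some $\eta\in\mathcal H$ has $\theta(\eta)\ge\Phi_n$ and $(m_\eta(\mathbf U_i))_i\in\mathcal K$. Otherwise, the compact convex symmetric set of vectors $(\theta(\eta),m_\eta(\mathbf U_1),\dots,m_\eta(\mathbf U_n))$ is strictly separated from $[\Phi_n,\infty)\times\mathcal K$. The coefficient of the first coordinate in the separating functional is nonzero, because $0\in\mathcal H$ and $0\in\mathcal K$. Normalizing it gives $w$ with

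$$B(w)+\sup_{y\in\mathcal K}w^\top y<\Phi_n.$$

By (10), this contradicts (6).

Put $y_i=m_\eta(\mathbf U_i)$. We choose $v_i$ such that

$$\psi_i(v_i)/v_i\ge|y_i|/2,\qquad 1/n\le\psi_i(v_i)\le\psi_i^*(y_i)+1/n.$$

Start with the solution of $\psi_i(v)=1/n$. If the first inequality fails there, increase $v$ until equality holds. This is possible because $\psi_i^*(y_i)<\infty$ implies $\lim_{v\to\infty}\psi_i(v)/v\ge|y_i|$. At equality, $\psi_i(v)=v|y_i|-\psi_i(v)\le\psi_i^*(y_i)$.

Apply Lemma A.1 at each design point with the shift $y_i/(16A_n)$. The new means correspond to $\alpha+\eta/(16A_n)\in\mathcal H$. The divergences sum to at most $(3/64)\sum_i\psi_i(v_i)\le3/32$. By Pinsker's inequality, the total variation distance is at most $(3/64)^{1/2}<1/4$. The other claims follow from the usual two-point argument. □

**Proof of Theorem 3.** (a) Coverage follows from Theorem 1 and a union bound. Fix $l$, and let $\chi$ be the smallest candidate of level $l$ that dominates $\psi$. By (5) and $\psi(v|\mathbf u)\le Cv$,

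$$\chi(v|\mathbf u)\le4\psi_l(v|\mathbf u)+Cn^{-2}+\frac1{2n}$$

whenever the right-hand side is at most one. Moreover,

$$\psi_l(v/M|\mathbf u)\le\psi_l(v|\mathbf u)/M\qquad(M\ge1).\tag{11}$$

So for large $n$, if $(w,r)$ is feasible for $\psi_l$, then $(w,16r)$ is feasible for $\chi$. Hence $\Phi_n(\chi)\le16\Phi_n(\psi_l)$. Counting the candidates gives $\log\{4/(\gamma\pi_\chi)\}\le C_D2^{Dl}(\log n)^2$. Now apply Theorem 1 to $(w_\chi,r_\chi)$, for a level $l$ that attains the infimum within a factor of two.

(b) Take $2^l\asymp(\log n)^{1/\beta}$, and let $\mathbf u,\mathbf u'$ lie in the same cube. For $t\le b_0\log n$, the Hölder condition gives $S(t|\mathbf u')\le CS(t|\mathbf u)$. For larger $t$, $S(t|\mathbf u')\le n^{-2}$. When $vb_0\le1$, $\psi$ is the expectation of a nondecreasing function of $Y$ with values in $[0,1]$. Therefore $\psi_l\le C\psi+n^{-2}$, and (11) gives $\Phi_n(\psi_l)\le C'\Phi_n$. Part (a) and Remark 1 complete the proof. □

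The next two lemmas translate covering and determining sets into weights and alternatives.

**Lemma A.2.** *Let Assumption B hold. Suppose that $\mathcal S$ determines $\theta$ and $\mathcal S'$ covers it, and let $V$ and $V'$ be neighbourhoods of these sets. If $h\to0$ and $nh\to\infty$, there are weights with*

$$B(w)=O_p\{h^s+(nh)^{-1/2}\}$$

*that vanish for subjects outside $V\cup V'$. They satisfy $|w_i|\le C/n$, except for $O_p(nh)$ subjects in $V'$, for whom $|w_i|\le C/(nh)$.*

*Proof.* Fix a small $\epsilon>0$ and put $\bar\alpha_j(x)=\int_0^1\alpha_j((1-\epsilon)x+\epsilon y)\,dy$. For $\mathbf u=(\mathbf x,\mathbf z)\in\mathcal U$, let $O$ be the open $\epsilon$-ball about $\mathbf z$, and let $\Sigma=\int_O\mathbf z'\mathbf z'^\top\mu(d\mathbf z')$. Since $\mathbf z\in\operatorname{supp}\mu$, it lies in the range of $\Sigma$.

Let $W_{\mathbf u}(\mathbf x',\mathbf z')$ be the uniform density in $\mathbf x'$ on $(1-\epsilon)\mathbf x+\epsilon[0,1]^d$, multiplied by $I_O(\mathbf z')\mathbf z'^\top\Sigma^+\mathbf z$, where $\Sigma^+$ is the pseudoinverse. This function is bounded, and

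$$\int W_{\mathbf u}m_\alpha\,d\mathbf x'd\mu=m_{\bar\alpha}(\mathbf u).$$

A linear combination of the $W_{\mathbf u}$, $\mathbf u\in\mathcal S$, therefore reproduces $\theta(\bar\alpha)$.

Now let $j=j_k$ and take $\mathbf u\in\mathcal S'$ with $x_j=\xi_k$. In $W_{\mathbf u}$, replace the uniform density of the $j$th coordinate by a kernel of width $h$ at $\xi_k$ that reproduces polynomials of degree less than $s$. Use a one-sided kernel at the boundary. Subtract $W_{\mathbf u}$. In the integral of this difference against $m_\alpha$, the other components cancel, and what remains is

$$z_j^\top\{\alpha_j(\xi_k)-\bar\alpha_j(\xi_k)\}+O(h^s).$$

As $\mathcal S'$ covers $\theta$, a combination of these differences reproduces $\theta(\alpha)-\theta(\bar\alpha)$ up to $O(h^s)$, uniformly on $\mathcal H$.

Let $W$ be the sum of the two combinations, and set $w_i=W(\mathbf U_i)/\{nf(\mathbf U_i)\}$. The claims about support and size hold for small $\epsilon$. Each entry of $\alpha_j$ has the form $\varphi(0)+\int_0^1\varphi'(y)I(y\le x)\,dy$ with bounded $\varphi(0)$ and $\varphi'$. For each $y$ and each entry $Z$ of $Z_j$, the sum $\sum_iw_iZ_iI(y\le X_{ij})$ has variance at most $C/(nh)$. Integrating over $y$ bounds the expected supremum over $\mathcal H$ of the sampling error by $C(nh)^{-1/2}$. □

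These weights involve $f$ and $\mu$, but they serve only to bound the infimum in (6).

**Lemma A.3.** *Let $\mathcal U$ be as in Assumption B. Let $\mathcal C\subset\Omega\subset\mathcal U$, with $\mathcal C$ compact and $\Omega$ relatively open. If no finite subset of $\Omega$ determines $\theta$, there is a smooth tuple $\eta$ with $\theta(\eta)=1$ and $m_\eta=0$ on $\mathcal C$.*

*Proof.* The functional $\theta$ and the evaluations $\alpha\mapsto m_\alpha(\mathbf u)$ are finite combinations of point values. Since $\theta$ is outside the span of the evaluations on $\Omega$, there is a tuple $\eta^0$ of arbitrary functions with $\theta(\eta^0)=1$ and $m_{\eta^0}=0$ on $\Omega$.

Cover $\mathcal C$ by finitely many sets $J_{l1}\times\dots\times J_{ld}\times O_l\subset\Omega$, where the $J_{lj}$ are closed intervals. Varying one coordinate shows that $z_j^\top\eta_j^0$ is constant on $J_{lj}$ for each $\mathbf z\in O_l$.

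Fix $j$. Each $x\in[0,1]$ has a neighbourhood that meets only those $J_{lj}$ that contain $x$, and that contains no point $\xi_k$ other than $x$. Take a finite smooth partition of unity $(\varphi_x)$ subordinate to these neighbourhoods, and set $\eta_j=\sum_x\varphi_x\,\eta_j^0(x)$. Then $\eta_j=\eta_j^0$ at every $\xi_k$. Also $z_j^\top\eta_j=z_j^\top\eta_j^0$ on $J_{lj}$ for $\mathbf z\in O_l$. The tuple $\eta$ has the required properties. □

**Proof of Theorem 4.** (a) If $p_{\rm link}=1$, then $\rho=0$, and it suffices to use $w=0$ in Theorem 3(a). Otherwise, choose $1<q<p_{\rm link}$ and $q\le q'<p_{\rm loc}$. There is a determining set on which $p>q$ and a covering set on which $p>q'$. By Assumption C, they have neighbourhoods $V,V'$ such that, for a fixed large $l$, $\psi_l\le Cv^q$ on $V$ and $\psi_l\le Cv^{q'}$ on $V'$. These bounds are uniform on $\mathcal N(P)$.

For $r\ge1/n$, the weights of Lemma A.2 satisfy

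$$\sum_i\psi_l(|w_i|/r\,|\,\mathbf U_i)=O_p\{n(nr)^{-q}+nh(nhr)^{-q'}\}.$$

Since $q'<2$, (11) gives

$$\Phi_n(\psi_l)=O_p\{n^{-(1-1/q)}+(nh)^{-(1-1/q')}+h^s\}.$$

Choose $h$ to balance the last two terms, and apply Theorem 3(a). Letting $q$ and $q'$ approach $p_{\rm link}$ and $p_{\rm loc}$ proves the claim.

(b) Fix $1\leq q_0<q$. Suppose that $\eta_n\in\mathcal H$ and $N_n\le n$, with $N_n\to\infty$, satisfy

$$m_{\eta_n}=0\ \text{ on }\{p>q_0\},\qquad \sup|m_{\eta_n}|\le CN_n^{-(1-1/q)},\qquad nP\{m_{\eta_n}(\mathbf U)\ne0\}\le CN_n.\tag{12}$$

Take $v=N_n^{-1/q}$. For large $n$, $\psi(v|\mathbf u)\ge v^q=1/N_n$ on $\{p\le q_0\}$. Lemma A.1 therefore applies with the shift $m_{\eta_n}(\mathbf u)/(A_n\log n)$, and the divergence at $\mathbf u$ is at most $C/(N_n\log^2n)$. This defines $Q_n\in\mathcal N(P)$. The Kullback–Leibler divergence between the sample laws is $O(\log^{-2}n)$, and

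$$\theta(Q_n)-\theta(P)=\frac{\theta(\eta_n)}{A_n\log n}.$$

It remains to construct $\eta_n$ for each term of (7).

Let $p_{\rm link}<q_0<q$. Apply Lemma A.3 with $\mathcal C=\{p\ge q_0\}$ and $\Omega=\{p>p_{\rm link}\}$. Then $\eta_n=n^{-(1-1/q)}\eta$ satisfies (12) with $N_n=n$, for large $n$. Letting $q\downarrow p_{\rm link}$ gives the second term.

Let $p_{\rm loc}<q_0<q$. For some $k$, with $j=j_k$, the vector $c_k$ is outside the span of $\{z_j:x_j=\xi_k,\ p(\mathbf u)>p_{\rm loc}\}$. Choose a vector $a$ orthogonal to this span with $c_k^\top a=1$. Let the $j$th component of $\eta_n$ be $a\,h^s\varphi((x-\xi_k)/h)$, where $\varphi$ is a small smooth bump with $\varphi(0)>0$, and let the other components vanish. Choose $h$ so that $h^s=(nh)^{-(1-1/q)}$.

If $m_{\eta_n}(\mathbf u)\neq0$, then moving $x_j$ to $\xi_k$ gives a point with $p\le p_{\rm loc}$. By uniform continuity, $p(\mathbf u)\le q_0$ for large $n$. Thus (12) holds with $N_n=nh$, and $\theta(\eta_n)=\varphi(0)h^s$. Letting $q\downarrow p_{\rm loc}$ gives the first term. □

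**Proof of Theorem 5.** (a) Choose $t<\tau_C$ and a determining set $\mathcal S$ on which $\omega<t$. Some finite union $\Omega$ of dyadic cubes contains a neighbourhood of $\mathcal S$ and has $\omega\le t$ on $\Omega\cap\mathcal U$. On this set $\psi(v|\mathbf u)\le v^2b^2/g(t)$, where $g(t)>0$.

Let $\chi$ be the candidate of family (i) that belongs to $\Omega$. Lemma A.2, with $\mathcal S'=\mathcal S$ and $h=n^{-1/(2s+1)}$, gives $\Phi_n(\chi)=O_p(n^{-s/(2s+1)})$. The pair $(w_\chi,r_\chi)$ has $\sum_i\psi(v_i|\mathbf U_i)\le b^2/g(t)$, and $\pi_\chi$ does not depend on $n$. Theorem 1 gives the result.

(b) Take $t\in(\tau_C,\tau^*)$. Apply Lemma A.3 with $\mathcal C=\{\omega\le t\}$ and $\Omega=\{\omega<\tau^*\}$ to obtain $\eta$. The function $R(\mathbf u)=\int_{\tau_C}^\infty S(y|\mathbf u)\,dy$ is continuous and positive on the compact set $\{\omega\ge t\}$. It is therefore bounded away from zero where $m_\eta\ne0$. For small $\epsilon>0$, put

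$$Y'=Y+\epsilon\,\frac{m_\eta(\mathbf U)}{R(\mathbf U)}(Y-\tau_C)_+,$$

with $Y'=Y$ where $m_\eta=0$. This rescales the part of the lifetime beyond $\tau_C$ by a factor in $[1/2,2]$. Since $C\le\tau_C$, the observations are unchanged. The mean residual life is at most $b$, and the conditional mean is $m_{\alpha+\epsilon\eta}$ with $\alpha+\epsilon\eta\in\mathcal H$. The value of $\theta$ has increased by $\epsilon$. □
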